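\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\minisection}[1]{\vspace{2mm}\noindent\textbf{#1}}
\newcommand{\Xin}{\mathcal X^{\mathrm{in}}}
\newcommand{\Xout}{\mathcal X^{\mathrm{out}}}
\newcommand{\din}{\delta^{\mathrm{in}}}
\newcommand{\dout}{\delta^{\mathrm{out}}}
\newcommand{\Gin}{G^{\mathrm{in}}}
\newcommand{\Gout}{G^{\mathrm{out}}}
\newcommand{\Rrd}{R_{\mathrm{rd}}}
\newcommand{\Rs}{R_{\mathrm s}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Sharp Guarantees and Minimax Optimality for Ensemble CAPTCHA Solvers with Dependent Base Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

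\begin{document}
\maketitle

\begin{abstract}
An ensemble CAPTCHA solver answers when enough of its base models agree and skips the input otherwise. Hoang, Ousat, Kharraz and Nguyen bounded the right decision rate of such a solver, EnSolver, and the success rate of its limited-skip version, LEnSolver, for independent base models with uniformly distributed errors. We remove both assumptions. Given the law of the number of correct models and upper bounds on the probability of repeating an earlier prediction, we determine the exact worst case of both rates. In the original setting our bounds dominate the earlier ones and are within $1/N$ of the true rates, where $N$ is the number of output strings. We also prove converses for a two-parameter family of repetition bounds that includes the original setting. Under a monotone likelihood ratio condition, EnSolver with an explicit threshold is exactly minimax optimal among all vote-based solvers, and LEnSolver is optimal up to a factor that depends only on the proportion of in-distribution data.
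\end{abstract}

\section{Introduction}

A website that uses text CAPTCHAs typically penalizes a wrong answer but lets the visitor ask for another image. The strength of this defense therefore depends on how well a solver recognizes the images it cannot read. \citet{hoang} studied this question through EnSolver, which answers only if at least $k$ of its $M$ base models agree, and LEnSolver, which must answer after at most $T$ skips. Their two theorems bound the right decision rate of the former and the success rate of the latter.

They left two problems open. First, their analysis takes errors to be uniform over all strings, and some of their measured rates fall below the proved bounds. Second, the bounds use only the smallest and largest base accuracies, $\beta_{\min}$ and $\beta_{\max}$, and are loose for large ensembles. In fact their success bound is at most $(T+1)(1-\beta_{\max}+\beta_{\min})^M$, which tends to zero if the spread of accuracies is fixed. Tightening the calculation is not enough: as we show in Section~\ref{sec:num}, a tight bound for independent models contradicts their measurements. A useful theory has to allow dependence.

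In this paper, we describe dependence by the probability that a base model repeats a string already produced by $j$ earlier models. The bound on this probability may grow with $j$, so models may herd on a common mistake. We show that one urn process is the worst case simultaneously for every threshold and every skip budget. For a family of P\'olya urns, the same worst case also limits every other way of using the votes.

\minisection{Contributions.}
\begin{enumerate}
\item We find the exact worst-case right decision rate of EnSolver and success rate of LEnSolver, without independence or uniformity (Theorems~\ref{thm:rd} and~\ref{thm:s}).
\item We show that these results strengthen both theorems of \citet{hoang}, and we derive sharp versions in which correctness enters only through the mean accuracy (Corollaries~\ref{cor:old} and~\ref{cor:mean}).
\item For the P\'olya family, we prove that EnSolver is minimax optimal and that LEnSolver is nearly so, for all $M$ and $T$ (Theorems~\ref{thm:mmrd} and~\ref{thm:mms}).
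\end{enumerate}

\section{Related Work}

\minisection{CAPTCHA Solvers.}
The solvers and performance measures studied here are due to \citet{hoang}, whose theorems are the only earlier guarantees for them that we know. Later work on confidence-based routing \citep{salman} and repeated attempts \citep{sivakorn} is mainly empirical.

\minisection{Voting with Dependent Errors.}
\citet{germain} and \citet{masegosa} bounded the risk of a majority vote without a skip option using second-order statistics. \citet{hansen} modeled ensemble errors through input difficulty and an effective number of confusable classes, and \citet{berg} used P\'olya urns for dependent jurors. More recently, \citet{liu} classified the accuracy curves of exchangeable binary votes. \citet{lihai} obtained optimal thresholds and an error floor for binary votes in a Gaussian copula model.

Several results express that concentrated errors harm a plurality vote. Multinomial sampling preserves majorization \citep{rinott}, and a recent preprint gives such a comparison for the accuracy of i.i.d.\ votes \citep{scaling}. \citet{gui} found sharp accuracy bounds for subsets of a fixed pool of answers. Their lower bound, in which all wrong votes coincide, corresponds to the case $k=1$, $\din\equiv1$ of our Lemma~\ref{lem:in}. Our comparison covers sequentially dependent, non-exchangeable votes with any convex nondecreasing repetition bound, and it accounts for skips and out-of-distribution inputs.

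\minisection{Proof Techniques.}
Our coupling adapts the majorization argument of \citet{azar} to allocation probabilities that depend on the loads. The converses follow the least favorable distribution method of robust testing \citep{huber}, combined with the optimal reject rule of \citet{chow} and backward induction.

\section{Uncertainty-Aware Ensemble Solvers}

We first recall the definitions of \citet{hoang}. A random input $x\in\Xin\cup\Xout$ is in-distribution with probability $\alpha$ and out-of-distribution otherwise. Its correct string $s_x$ belongs to a set of size $N$. The base models predict $m_1(x),\dots,m_M(x)$. An \emph{instance} is a joint law $p$ of the input, its correct string and these predictions. We assume $N>M$, which is needed only to construct worst cases.

\minisection{EnSolver.}
With threshold $k\in\{1,\dots,M+1\}$, EnSolver returns a most frequent prediction if it has at least $k$ votes, and skips otherwise. We break ties uniformly at random. The original uncertainty threshold $\tau$ corresponds to $k=\lfloor M(1-\tau)\rfloor+1$. The \emph{right decision rate} $\Rrd$ is the probability that the solver either answers correctly or skips an out-of-distribution input.

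\minisection{LEnSolver.}
LEnSolver receives a fresh independent input after each skip and may skip $T$ times. With $t$ skips left it runs EnSolver with threshold $k_t$, where $k_0=1$. The original solver has $k_1=\dots=k_T=k$. The \emph{success rate} $\Rs$ is the probability that its one answer is correct.

\minisection{Earlier Guarantees.}
Let $\beta_i$ be the accuracy of $m_i$ on $\Xin$. The earlier analysis rests on the following assumptions, the first of which we state in the form used in its proofs.
\begin{enumerate}
\item[(A0)] Given $s_x$ and whether $x\in\Xin$, the predictions are independent, and on $\Xin$ model $m_i$ is correct with probability $\beta_i$.
\item[(A1)] Every $\beta_i$ exceeds $1/N$.
\item[(A2)] On $\Xin$, a wrong prediction is uniform over the $N-1$ wrong strings.
\item[(A3)] On $\Xout$, a prediction is uniform over all $N$ strings.
\end{enumerate}
Put $b_i=\binom Mi\beta_{\min}^i(1-\beta_{\max})^{M-i}$, $\cE_H=\binom M{\lfloor M/2\rfloor}N^{1-k}$, and
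\[
\gamma_H=\alpha\sum_{i\ge k}b_i-\alpha\cE_H,\qquad
\rho_H=\alpha\sum_{i<k}b_i+1-\alpha-\frac{N-\alpha}{N-1}\cE_H .
\]
Theorems~1 and~2 of \citet{hoang} state that
\begin{equation}\label{eq:old}
\Rrd>\alpha\sum_{i\ge k}b_i+1-\alpha-\cE_H,\qquad
\Rs>\gamma_H\sum_{t=0}^T\rho_H^t,
\end{equation}
where we read the second bound for $\gamma_H,\rho_H\ge0$.

\section{Sharp Guarantees for EnSolver and LEnSolver}

Section~\ref{sec:set} introduces our description of dependence. Sections~\ref{sec:rd} and~\ref{sec:s} give the worst-case rates, Section~\ref{sec:cmp} compares them with~\eqref{eq:old}, and Section~\ref{sec:opt} gives the converses. All proofs are in Appendix~\ref{app}.

\subsection{Mathematical Settings}\label{sec:set}

The \emph{pattern} of strings $y_1,\dots,y_n$ is the partition of $\{1,\dots,n\}$ in which two indices share a block exactly when their strings are equal.

\begin{defn}
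A \textbf{repetition profile} $\delta$ is a family of nondecreasing convex functions $\delta_n:\{1,\dots,n\}\to[0,\infty)$, for $1\le n<M$. A random sequence of at most $M$ strings \textbf{obeys} $\delta$ if, given the pattern of its first $n$ terms, the next term joins each block $B$ with probability at most $\delta_n(|B|)$.
\end{defn}

For example, the constant profile $\delta\equiv0.1$ says that each earlier string is repeated with conditional probability at most $0.1$. It does not restrict which strings are produced. Since we condition only on a pattern, the definition also makes sense for deterministic networks, whose randomness comes from the input alone.

Let $C(x)=\{i:m_i(x)=s_x\}$ and $Z=|C(x)|$. For a law $\nu$ on $\{0,\dots,M\}$, write $\nu[i,j]=\sum_{z=i}^j\nu(z)$.

\begin{defn}
The class $\cC=\cC(\alpha,\nu,\din,\dout)$ consists of the instances with $p(x\in\Xin)=\alpha$ such that:
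\begin{enumerate}
\item[(i)] $p(Z\ge j\mid x\in\Xin)\ge\nu[j,M]$ for every $j$;
\item[(ii)] given $x\in\Xin$ and $C(x)$, the wrong predictions, in order of model index, obey $\din$;
\item[(iii)] given $x\in\Xout$, the predictions $m_1(x),\dots,m_M(x)$ obey $\dout$.
\end{enumerate}
\end{defn}

Every instance lies in such a class, because every sequence obeys $\delta\equiv1$. The correctness of different models may be correlated in any way, and (iii) involves no labels. The worst case is built from the following process.

\begin{defn}
The \textbf{greedy urn} for $\delta$ is a random pattern grown from one singleton. Suppose it has $n$ elements, in blocks of sizes $v_1\ge\dots\ge v_b$, with ties ordered by least element. Put $S_i=\sum_{l\le i}\delta_n(v_l)$. The next element joins block $i$ with probability $\min(1,S_i)-\min(1,S_{i-1})$, and starts a new block with the remaining probability. We write $G_n$ for the sorted block sizes when there are $n$ elements.
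\end{defn}

The greedy urn obeys $\delta$. Its block sizes form a Markov chain on integer partitions, with only $42$ states at $n=10$. We write $\Gin_n$ and $\Gout_n$ for the urns of the two profiles.

For nonincreasing vectors padded with zeros, let $u\preceq v$ mean that $\sum_{l\le i}u_l\le\sum_{l\le i}v_l$ for all $i$. The next lemma is our main tool.

\begin{lem}\label{lem:couple}
Let $u$ be the sorted block sizes of a sequence of $n$ strings that obeys $\delta$. The sequence can be coupled with the greedy urn for $\delta$ so that $u\preceq G_n$ almost surely.
\end{lem}

Call an instance with $p(x\in\Xin)=\alpha$ \emph{greedy} if it has the following two properties. On $\Xin$, the count $Z$ has law $\nu$ and, given $C(x)$, the wrong predictions follow the greedy urn for $\din$. On $\Xout$, the predictions follow the greedy urn for $\dout$ and none is correct. Greedy instances belong to $\cC$. To construct one, draw $C(x)$ uniformly among the sets of size $Z$, give distinct wrong strings to the blocks, and let $x$ encode the outcome.

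\subsection{Guarantee for EnSolver}\label{sec:rd}

We begin with out-of-distribution inputs. The following quantity takes the place of $\cE_H$.

\begin{lem}\label{lem:out}
Let $\cE_k=\Pr(\max\Gout_M\ge k)$. On every instance in $\cC$, EnSolver with threshold $k$ answers an out-of-distribution input with probability at most $\cE_k$, with equality on greedy instances. If $\dout\equiv d$ is constant, then $\cE_k\le\binom Mkd^{k-1}$.
\end{lem}

For $M=10$ and $\dout\equiv0.1$, the greedy urn is uniform sampling from ten strings, and $\cE_6=10\Pr(\Bin(10,0.1)\ge6)\approx0.0015$. Reliable skipping thus needs far less than uniformity over all strings.

We turn to in-distribution inputs. Suppose the correct string has $z$ votes and the wrong strings have sorted counts $u$. The correct string wins the vote with probability
\[
\theta(z,u)=\frac{\one(u_1\le z)}{1+|\{i:u_i=z\}|}\quad(z\ge1),\qquad\theta(0,u)=0 .
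\]
Define
\begin{align*}
g_k(z)&=\one(z\ge k)\,\E\,\theta(z,\Gin_{M-z}),& c_k&=\sum_z\nu(z)g_k(z),\\
h_k(z)&=\E\big[\one(\max\Gin_{M-z}\ge k)\,(1-\theta(z,\Gin_{M-z}))\big],& w_k&=\sum_z\nu(z)h_k(z).
\end{align*}

\begin{lem}\label{lem:in}
On every instance in $\cC$, given $x\in\Xin$, EnSolver with threshold $k$ answers correctly with probability at least $c_k$ and answers wrongly with probability at most $w_k$. Both bounds are equalities on greedy instances. Moreover,
\begin{equation}\label{eq:ck}
\nu[k,M]-w_k\le c_k\le\nu[k,M].
\end{equation}
\end{lem}

These two lemmas give our first theorem.

\begin{thrm}\label{thm:rd}
For every class $\cC$ and threshold $k$, EnSolver satisfies
\[
\min_{\cC}\Rrd=\alpha c_k+(1-\alpha)(1-\cE_k).
\]
Every greedy instance attains the minimum.
\end{thrm}

\subsection{Guarantee for LEnSolver}\label{sec:s}

The proof of~\eqref{eq:old} bounds the skip rate from below. That approach cannot be sharp here, since $\cC$ contains instances that never skip an in-distribution input. We instead control the rate of wrong answers. Put
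\[
\gamma_k=\alpha c_k,\qquad\omega_k=\alpha w_k+(1-\alpha)\cE_k,\qquad\rho_k=1-\gamma_k-\omega_k .
\]

\begin{thrm}\label{thm:s}
Let $V_0=\gamma_1$ and $V_t=\gamma_{k_t}+\rho_{k_t}V_{t-1}$. For every class $\cC$ and all thresholds $k_1,\dots,k_T$, LEnSolver satisfies $\min_{\cC}\Rs=V_T$, and every greedy instance attains the minimum. In particular, with a single threshold $k$,
\begin{equation}\label{eq:single}
\min_{\cC}\Rs=\gamma_k\sum_{t=0}^{T-1}\rho_k^t+\gamma_1\rho_k^T .
\end{equation}
The bound $\Rs\ge V_T$ remains valid if the instance in each round is chosen from $\cC$ as a function of the earlier rounds.
\end{thrm}

The last statement covers a website that changes its CAPTCHAs in response to skips. The lower bounds in both theorems also hold for an arbitrary tie-breaking rule, by the same proofs, once $\theta(z,u)$ is replaced by $\one(u_1<z)$.

\subsection{Bounds in Terms of Accuracies}\label{sec:cmp}

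In the original setting, our theorems leave almost no room for improvement.

\begin{cor}\label{cor:old}
Under (A0)--(A3), the instance lies in the class with $\din\equiv1/(N-1)$, $\dout\equiv1/N$, and $\nu$ the law of a sum of independent Bernoulli$(\beta_i)$ variables. The bounds of Theorem~\ref{thm:rd} and~\eqref{eq:single} are then at least those in~\eqref{eq:old}, and each is within $1/N$ of the true rate.
\end{cor}

\citet{hoang} also asked for tighter bounds that remain easy to compute. The mean accuracy $\bar\beta=\frac1M\sum_i\beta_i$ suffices for this.

\begin{cor}\label{cor:mean}
Fix $\alpha$, $\bar\beta$, the two profiles and a single threshold $k$. Consider the instances with these values that satisfy (ii) and (iii).
\begin{enumerate}
\item[(a)] Suppose $M\bar\beta\ge\max(k,\lfloor M/2\rfloor+1)$. Among the instances in which the events $\{m_i(x)=s_x\}$ are independent on $\Xin$, the minima of $\Rrd$ and $\Rs$ are given by Theorems~\ref{thm:rd} and~\ref{thm:s} with $\nu=\Bin(M,\bar\beta)$.
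\item[(b)] Among all these instances, the minimum of $\Rrd$ is $\alpha\,\check g_k(M\bar\beta)+(1-\alpha)(1-\cE_k)$, where $\check g_k$ is the lower convex envelope of $g_k$. The minimum of $\Rs$ is the minimum of~\eqref{eq:single} over laws $\nu$ with mean $M\bar\beta$ and at most three atoms.
\end{enumerate}
\end{cor}

For $M/2<k\le M\bar\beta$ and $\dout\equiv d$, part (a) gives the simple bound
\[
\Rrd\ge\alpha\sum_{i=k}^M\binom Mi\bar\beta^i(1-\bar\beta)^{M-i}+(1-\alpha)\left(1-\binom Mkd^{k-1}\right),
\]
however the in-distribution errors are spread over the wrong strings.

\subsection{Optimality of EnSolver and LEnSolver}\label{sec:opt}

We now ask whether a different use of the ensemble could have a better guarantee. A \emph{vote-based solver} is any randomized rule that sees the base predictions on the current and earlier inputs, and either skips or returns one of the current predictions. It may know the parameters of $\cC$. Weighted votes and rules based on the vote margin or entropy are examples.

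Fix $0<\alpha<1$, an integer $2\le L\le N$ and a real $\eta\ge0$. Throughout this subsection we use the \emph{P\'olya profiles}
\begin{equation}\label{eq:polya}
\dout_n(j)=\frac{1+\eta j}{L+\eta n},\qquad\din_n(j)=\frac{1+\eta j}{L-1+\eta n}.
\end{equation}
Here $L$ acts as a number of plausible strings and $\eta$ measures herding. Let $D_a(n)=\prod_{i=0}^{n-1}(a+\eta i)$ and
\[
\mu(z)=\binom Mz\frac{D_1(z)D_{L-1}(M-z)}{D_L(M)},\qquad\lambda(z)=\frac{\nu(z)}{L\mu(z)} .
\]
The law $\mu$ describes the number of votes that a plausible string receives by chance. We assume that more votes are stronger evidence of correctness:
\begin{enumerate}
\item[(B)] The function $\lambda$ is nondecreasing on $\{0,\dots,M\}$.
\end{enumerate}
The class in Corollary~\ref{cor:old} has the form~\eqref{eq:polya} with $L=N$ and $\eta=0$, and it satisfies (B). For any $L$ and $\eta$, condition (B) also holds for the beta-binomial laws
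\[
\nu_\beta(z)=\binom Mz\frac{D_{L\beta}(z)D_{L(1-\beta)}(M-z)}{D_L(M)},\qquad \frac1L\le\beta<1,
\]
and their mixtures. Both claims are checked in Appendix~\ref{app:B}.

\begin{thrm}\label{thm:mmrd}
Assume~\eqref{eq:polya} and (B). Let $k^*$ be the least $z\ge1$ with $\alpha\lambda(z)\ge1-\alpha$, or $M+1$ if there is none. Then
\[
\max_{\text{vote-based solvers}}\ \inf_{\cC}\Rrd=\alpha c_{k^*}+(1-\alpha)(1-\cE_{k^*}),
\]
and EnSolver with threshold $k^*$ attains the maximum.
\end{thrm}

For the success rate, let $R_T^*$ be the supremum of $\inf_{\cC}\Rs$ over vote-based solvers with at most $T$ skips. We measure a guarantee by its shortfall from
\[
P_T=1-(1-\alpha)^{T+1},
\]
the probability that at least one of $T+1$ inputs is in-distribution.

\begin{thrm}\label{thm:mms}
Assume~\eqref{eq:polya} and (B). Define $U_0=\alpha c_1$ and
\[
U_t=\max_{1\le k\le M+1}\Big\{\alpha c_k+\big(1-\alpha c_k-(1-\alpha)\cE_k\big)U_{t-1}\Big\},
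\]
and let LEnSolver use a maximizer as its threshold $k_t$. Its guarantee $V_T$ satisfies $V_T\le R_T^*\le U_T\le P_T$ and
\[
P_T-V_T\le\frac{P_T-U_T}{1-\alpha}\le\frac{P_T-R_T^*}{1-\alpha}.
\]
If $L=2$, some choice of thresholds attains $R_T^*$ exactly.
\end{thrm}

When half of the inputs are out-of-distribution, no vote-based solver can reduce the worst-case shortfall by more than a factor of two, whatever $M$, $T$, $L$ and $\eta$ may be. Our last result identifies the size of this shortfall. It also shows that the original single-threshold solver has the optimal dependence on $M$.

\begin{cor}\label{cor:rate}
Assume~\eqref{eq:polya}, (B) and $T\ge1$. Let $\Omega=\sum_z\min(\nu(z),\mu(z))$, and let $V_T$ be the guarantee of LEnSolver with the single threshold $k=\min\{z\ge1:\nu(z)\ge\mu(z)\}$. Then
\[
\frac{\alpha(1-\alpha)^T}{L}\,\Omega\le P_T-R_T^*\le P_T-V_T\le\frac{2L}{\alpha}\,\Omega .
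\]
\end{cor}

As an example, take $\nu=\nu_\beta$ with $1/L<\beta<1$ and let $M$ grow. If $\eta=0$, then $\nu$ and $\mu$ are binomial, and the theorem of \citet{chernoff} gives
\[
\lim_{M\to\infty}\Omega^{1/M}=\min_{0\le r\le1}\big\{\beta^rL^{r-1}+(1-\beta)^r(1-1/L)^{1-r}\big\}<1 .
\]
This is the exact exponential rate of the optimal shortfall. If $\eta>0$, then $\nu$ and $\mu$ are mixtures of $\Bin(M,q)$ over two fixed beta densities $f$ and $\tilde f$, so $\Omega\ge\int_0^1\min(f,\tilde f)>0$. Any positive amount of herding therefore leaves a shortfall that no ensemble size removes.

\section{Numerical Illustration}\label{sec:num}

\subsection{Comparison with Published Measurements}

We use the measurements of \citet{hoang} at $\alpha=1$. Their ten-model 3E-Solver ensemble has $\beta_{\min}=0.698$. If its models were correct independently, the right decision rate at $k=6$ would be at least $\Pr(\Bin(10,0.698)\ge6)\approx0.846$. The measured rate is $0.746$, so the looseness of~\eqref{eq:old} conceals substantial dependence.

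To allow for it, we take $\nu$ to be a mixture of $\Bin(10,q)$ with $q$ beta distributed. We fit $\E q$ and $\E q^2$ using only their \emph{two}-model ensembles, as the mean accuracy and the probability that both models are correct. These values are $(0.7365,0.655)$ for 3E-Solver and $(0.810,0.759)$ for OD-Solver. We set $\din\equiv1$, which assumes nothing about the wrong strings. In Table~\ref{tab}, each of our values lies between the earlier bound and the measured rate.

\begin{table}[ht]
\centering
\begin{tabular}{lc ccc ccc}
\toprule
&&\multicolumn{3}{c}{Right decision rate}&\multicolumn{3}{c}{Success rate ($T=3$)}\\
\cmidrule(lr){3-5}\cmidrule(lr){6-8}
Base type&$k$&Eq.~\eqref{eq:old}&Thm.~\ref{thm:rd}&Measured&Eq.~\eqref{eq:old}&Thm.~\ref{thm:s}&Measured\\
\midrule
3E-Solver&4&0.596&0.752&0.788&0.598&0.752&0.839\\
&6&0.541&0.734&0.746&0.574&0.762&0.869\\
&8&0.288&0.646&0.653&0.414&0.802&0.897\\
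\midrule
OD-Solver&4&0.658&0.819&0.834&0.658&0.819&0.860\\
&6&0.642&0.808&0.813&0.652&0.827&0.890\\
&8&0.472&0.755&0.766&0.579&0.857&0.913\\
\bottomrule
\end{tabular}
\caption{Rates for $M=10$ and $\alpha=1$. The earlier bounds and measurements are from \citet{hoang}. Our values use a fitted $\nu$, so they are illustrations and are not certified bounds for these networks.}
\label{tab}
\end{table}

\subsection{Discussions}

A repetition profile conditions on whole patterns, and rare patterns make it hard to estimate. Pairwise agreement rates cannot replace it, however. If all predictions coincide with probability $d$ and are otherwise distinct, then each pair agrees with probability $d$, yet EnSolver answers with probability $d$ for every $M\ge k\ge2$.

Theorems~\ref{thm:rd} and~\ref{thm:s} hold for every class, whereas the converses need~\eqref{eq:polya} and (B). They concern the worst case over $\cC$, so a solver that knows which models are more accurate may do better on a particular instance. We have not determined the exact minimax success rate for $L>2$.

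\section{Conclusion}

We determined the worst-case performance of EnSolver and LEnSolver when base models are dependent and their errors are not uniform. The resulting bounds address both problems raised by \citet{hoang}. For P\'olya profiles with a monotone likelihood ratio, thresholding the largest vote count gives the best possible guarantee on the right decision rate and a nearly best guarantee on the success rate.

\appendix
\section{Proofs of Theoretical Results}\label{app}

\minisection{Known results.} We use two classical inequalities.
\begin{enumerate}
\item[(F1)] (Tomi\'c and Weyl; see \citealp[Section 4.B]{moa}.) Let $u\preceq v$ be nonincreasing vectors of equal length with entries in an interval on which $f$ is convex and nondecreasing. Then $\sum_lf(u_l)\le\sum_lf(v_l)$.
\item[(F2)] \citep[Theorem 4]{hoeffding}. If $Z$ is a sum of $M$ independent Bernoulli variables with $\E Z=M\bar\beta$, then $\Pr(Z\ge j)\ge\Pr(\Bin(M,\bar\beta)\ge j)$ for every integer $1\le j\le M\bar\beta$.
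\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:couple}}

We grow the two patterns together. They coincide for $n\le1$. Suppose that with $n$ elements their sorted block sizes satisfy $u\preceq v$, where $v=G_n$. Let $u$ have $a$ positive entries and $v$ have $b$. Both sum to $n$, so $a\ge b$.

Let $I$ be the rank of the block joined by the next term of the sequence, with $I=a+1$ for a new block. Define $J$ in the same way for the urn, with $J=b+1$ for a new block. Conditionally on the respective patterns, for $i\le b$,
\[
\Pr(I\le i)\le\min\Big(1,\sum_{l\le i}\delta_n(u_l)\Big)\le\min\Big(1,\sum_{l\le i}\delta_n(v_l)\Big)=\Pr(J\le i).
\]
The middle step is (F1), applied to the first $i$ entries and the linear interpolation of $\delta_n$. For $i>b$ we have $\Pr(J\le i)=1$. Generating $I$ and $J$ as quantiles of one fresh uniform variable therefore gives $J\le I$ and preserves the law of each process.

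It remains to show that $\preceq$ survives this step. Adding one to $u_I$ and sorting increases the $i$-th partial sum of $u$ by $\one(u_I\ge u_i)$. The corresponding increase for $v$ is $\one(v_J\ge v_i)$. A violation at index $i$ thus requires
\[
\sum_{l\le i}u_l=\sum_{l\le i}v_l,\qquad u_I\ge u_i,\qquad v_J<v_i .
\]
The third condition gives $i<J\le I$, and the second then gives $u_i=\dots=u_J$. The first, with the inequality at index $i-1$, gives $u_i\ge v_i$. Hence
\[
\sum_{l\le J}u_l=\sum_{l\le i}u_l+(J-i)u_i\ge\sum_{l\le i}v_l+(J-i)v_i>\sum_{l\le J}v_l,
\]
which contradicts $u\preceq v$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:out}}

EnSolver answers exactly when the largest block has size at least $k$. Lemma~\ref{lem:couple} gives the inequality, and equality on greedy instances holds by definition. Now let $\dout\equiv d$ and fix indices $i_1<\dots<i_k$. Each of $i_2,\dots,i_k$ joins the block of $i_1$ with conditional probability at most $d$. A union bound over the $\binom Mk$ choices finishes the proof. \hfill$\blacksquare$

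\subsection{Proof of Lemma~\ref{lem:in} and Theorem~\ref{thm:rd}}

We first show that $u\preceq v$ implies $\theta(z,u)\ge\theta(z,v)$. We may assume $z\ge1$ and $v_1\le z$, so that $u_1\le z$. If $j$ entries of $u$ equal $z$, then $jz\le v_1+\dots+v_j\le jz$. So at least $j$ entries of $v$ equal $z$, which proves the claim. Also, $\theta$ is nondecreasing in $z$, because $\theta(z,u)>0$ implies $\theta(z+1,u)=1$.

Given $Z=z$ and wrong counts $u$, the probabilities of a correct and of a wrong answer are
\[
\one(z\ge k)\,\theta(z,u)\qquad\text{and}\qquad\one(u_1\ge k)\,(1-\theta(z,u)).
\]
The first is nondecreasing in $z$ and nonincreasing in $u$ with respect to $\preceq$. The second has the opposite monotonicities. Condition on $x\in\Xin$ and on $C(x)$, with $|C(x)|=z$. By (ii) and Lemma~\ref{lem:couple}, a correct answer has probability at least $g_k(z)$ and a wrong answer has probability at most $h_k(z)$.

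Along one run of the urn, $\Gin_{M-z-1}\preceq\Gin_{M-z}$. So $g_k$ is nondecreasing and $h_k$ is nonincreasing. By (i), $\E[g_k(Z)\mid x\in\Xin]\ge c_k$ and $\E[h_k(Z)\mid x\in\Xin]\le w_k$. All these bounds are equalities on a greedy instance. There, a correct answer requires $Z\ge k$, and $Z\ge k$ forces some answer. This gives~\eqref{eq:ck} and proves the lemma.

A right decision on $\Xin$ has probability at least $c_k$. On $\Xout$ it has probability at least $1-\cE_k$ by Lemma~\ref{lem:out}. On a greedy instance every out-of-distribution answer is wrong, so both bounds are attained. This proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:s}}

On a greedy instance, $\gamma_k$, $\omega_k$ and $\rho_k$ are the probabilities of a correct answer, a wrong answer and a skip. The success rate with $t$ skips left is therefore $V_t$. In particular, $0\le V_t\le1$.

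We prove the lower bound by induction on $t$, for all adaptive choices of instances. The case $t=0$ follows from Lemma~\ref{lem:in}. For $t\ge1$, let $\gamma$ and $\omega$ be the probabilities of a correct and a wrong answer in the current round, given the past. Lemmas~\ref{lem:out} and~\ref{lem:in} give $\gamma\ge\gamma_{k_t}$ and $\omega\le\omega_{k_t}$. After any history ending in a skip, success has probability at least $V_{t-1}$. So the success probability is at least
\begin{align*}
\gamma+(1-\gamma-\omega)V_{t-1}&=\gamma(1-V_{t-1})+(1-\omega)V_{t-1}\\
&\ge\gamma_{k_t}(1-V_{t-1})+(1-\omega_{k_t})V_{t-1}=V_t .
\end{align*}
Unrolling the recursion gives~\eqref{eq:single}. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:old}}

The pattern of independent uniform draws from $K$ strings is the greedy urn for $\delta\equiv1/K$. The instance is therefore in the stated class, and it is greedy except that out-of-distribution predictions can be correct. In particular, $c_k$, $w_k$, $\cE_k$ and $\rho_k$ are exact probabilities for it.

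By symmetry, an answer on $\Xout$ is correct with conditional probability $1/N$. So $\Rrd$ exceeds our bound by $(1-\alpha)\cE_k/N$. LEnSolver succeeds on an in-distribution input with probability exactly $V_T$, and on an out-of-distribution input with probability at most $1/N$. Both gaps are thus at most $1/N$.

On $\Xin$, each model predicts a given wrong string with probability less than $1/N$, by (A1) and (A2). Hence $w_k\le(N-1)\binom MkN^{-k}\le\cE_H$. Lemma~\ref{lem:out} gives $\cE_k\le\cE_H$. Expanding $\nu(i)$ as a sum over sets of $i$ correct models gives $\nu(i)\ge b_i$. By~\eqref{eq:ck},
\[
c_k\ge\sum_{i\ge k}b_i-\cE_H,\qquad 1-c_k-w_k\ge\sum_{i<k}b_i-\cE_H .
\]
This gives the comparison for $\Rrd$. It also gives $\gamma_1\ge\gamma_k\ge\gamma_H$ and, since $(N-\alpha)/(N-1)\ge1$, that $\rho_k\ge\rho_H$. Comparing~\eqref{eq:single} with~\eqref{eq:old} term by term finishes the proof. \hfill$\blacksquare$

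\subsection{Proof of Corollary~\ref{cor:mean}}

(a) Let $K=\max(k,\lfloor M/2\rfloor+1)$. Each $f\in\{g_1,g_k,-h_k\}$ is nondecreasing and is constant on $\{K,\dots,M\}$. On $\Xin$ we therefore have
\[
\E f(Z)=f(0)+\sum_{j=1}^K\big(f(j)-f(j-1)\big)\Pr(Z\ge j).
\]
By (F2), this is at least its value under $\Bin(M,\bar\beta)$. These three inequalities are the only use of (i) in the proofs of Theorems~\ref{thm:rd} and~\ref{thm:s}, so the lower bounds hold. They are attained by the greedy instance in which the models are correct independently with probability $\bar\beta$.

(b) Every instance lies in the class whose $\nu$ is its own law of $Z$ on $\Xin$, and that law has mean $M\bar\beta$. Conversely, every law with this mean has a greedy instance. It therefore suffices to minimize our two formulas over such laws. The minimum of $\sum_z\nu(z)g_k(z)$ is $\check g_k(M\bar\beta)$, by the definition of the envelope.

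For $\Rs$, take a minimizing law and fix its value of $\rho_k$. Then~\eqref{eq:single} is linear in $\nu\ge0$, subject to three linear equations, which fix the total mass, the mean and $\rho_k$. The minimum is attained at a vertex, and a vertex has at most three atoms. \hfill$\blacksquare$

\subsection{A Least Favorable Instance}\label{app:hard}

Assume~\eqref{eq:polya} and (B), and fix a set of $L$ strings. Let $Q$ be the law of the P\'olya sequence $y=(y_1,\dots,y_M)$ on this set: after $n$ terms, a string seen $j\ge0$ times comes next with probability $(1+\eta j)/(L+\eta n)$. Write $n_s$ for the count of $s$ in $y$, and $n_*=\max_sn_s$. Then
\[
Q(y)=\frac{\prod_sD_1(n_s)}{D_L(M)},
\]
and each $n_s$ has law $\mu$.

Define an instance $p^*$ as follows. On $\Xout$, the predictions have law $Q$, and $s_x$ is any of the $N$ strings that no model predicts. On $\Xin$, the string $s_x$ is uniform on the $L$ strings. Independently, $Z$ has law $\nu$ and $C(x)$ is uniform among the sets of size $Z$. The wrong predictions form a P\'olya sequence on the other $L-1$ strings. The patterns of these sequences are the greedy urns for~\eqref{eq:polya}, so $p^*$ is greedy. Moreover,
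\begin{equation}\label{eq:lr}
p^*(y,\ s_x=s\mid x\in\Xin)=\frac1L\cdot\frac{\nu(n_s)}{\binom M{n_s}}\cdot\frac{\prod_{s'\ne s}D_1(n_{s'})}{D_{L-1}(M-n_s)}=Q(y)\,\lambda(n_s).
\end{equation}

\begin{lem}\label{lem:np}
\begin{enumerate}
\item[(a)] Consider a one-round vote-based rule on $p^*$. Let $c$ be its probability of answering correctly given $\Xin$, and $e$ its probability of answering given $\Xout$. For $a,b\ge0$, let $k$ be the least $z\ge1$ with $a\lambda(z)\ge b$, or $M+1$ if there is none. Then $ac-be\le ac_k-b\cE_k$.
\item[(b)] For every $k$ we have $w_k\le\cE_k$ and $\mu[k,M]\le\cE_k\le L\mu[k,M]$. Also, $c_1\ge1/L$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $p^*$ is greedy, \eqref{eq:lr} gives $c_k=\E_Q[\one(n_*\ge k)\lambda(n_*)]$, while $\cE_k=Q(n_*\ge k)$. Let $\phi(s\mid y)$ be the probability that the rule answers $s$ on seeing $y$. By~\eqref{eq:lr} and (B),
\[
ac-be=\E_Q\sum_s\phi(s\mid y)\big(a\lambda(n_s)-b\big)\le\E_Q\max\big(a\lambda(n_*)-b,\,0\big)=ac_k-b\cE_k .
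\]
This proves (a).

For (b), the function $f(z)=\Pr(\max\Gin_{M-z}\ge k)$ is nonincreasing and is at least $h_k(z)$. By (B), $\nu$ stochastically dominates $\mu$, so $w_k\le\sum_z\mu(z)f(z)$. This sum is the probability that some wrong string gets at least $k$ votes on $\Xin$ when $p^*$ is built with $\mu$ in place of $\nu$. In that case $\lambda\equiv1/L$, and summing~\eqref{eq:lr} over $s$ shows that $y$ has law $Q$. The sum is thus at most $Q(n_*\ge k)=\cE_k$.

The two bounds on $\cE_k$ hold because $n_*$ is the maximum of $L$ counts with law $\mu$. Finally, $c_1=\E_Q\lambda(n_*)\ge\E_Q\lambda(n_s)=1/L$ for any fixed $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mmrd}}

On $p^*$, a vote-based solver has $\Rrd=\alpha c+(1-\alpha)(1-e)$. By Lemma~\ref{lem:np}(a) with $a=\alpha$ and $b=1-\alpha$, this is at most $\alpha c_{k^*}+(1-\alpha)(1-\cE_{k^*})$. By Theorem~\ref{thm:rd}, EnSolver with threshold $k^*$ achieves at least this value throughout $\cC$. \hfill$\blacksquare$

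\subsection{Proof of Theorem~\ref{thm:mms}}

\minisection{Upper bound for all solvers.}
The recursion gives $0\le U_t\le1$. We claim that on $p^*$, every vote-based solver with $t$ skips succeeds with probability at most $U_t$. For $t=0$, use Lemma~\ref{lem:np}(a) with $a=\alpha$ and $b=0$.

For $t\ge1$, let $c$ and $e$ describe the solver's first round. It skips with probability at most $1-\alpha c-(1-\alpha)e$. Later inputs are independent of this round, so after a skip the induction hypothesis applies. The success probability is therefore at most
\[
\alpha c+\big(1-\alpha c-(1-\alpha)e\big)U_{t-1}=U_{t-1}+\alpha(1-U_{t-1})\,c-(1-\alpha)U_{t-1}\,e .
\]
By Lemma~\ref{lem:np}(a) with $a=\alpha(1-U_{t-1})$ and $b=(1-\alpha)U_{t-1}$, this is at most $U_t$. Together with Theorem~\ref{thm:s}, we obtain $V_t\le R_t^*\le U_t$.

\minisection{Comparison of shortfalls.}
Let $X_t=P_t-U_t$ and $\Delta_t=U_t-V_t\ge0$. Then $X_0=\alpha(1-c_1)$ and $\Delta_0=0$. For $t\ge1$ write $k=k_t$. The recursion for $U_t$ reads
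\[
1-U_t=(1-\alpha c_k)(1-U_{t-1})+(1-\alpha)\cE_kU_{t-1}.
\]
Substituting $1-U_t=(1-\alpha)^{t+1}+X_t$ at both indices gives
\begin{equation}\label{eq:X}
X_t=\alpha(1-\alpha)^t(1-c_k)+(1-\alpha)\cE_kU_{t-1}+(1-\alpha c_k)X_{t-1}.
\end{equation}
In particular $X_t\ge0$, so $U_t\le P_t$. Subtracting the recursions for $U_t$ and $V_t$ and using $w_k\le\cE_k$,
\begin{align*}
\Delta_t&=\alpha w_kV_{t-1}+\big(1-\alpha c_k-(1-\alpha)\cE_k\big)\Delta_{t-1}\\
&\le\alpha\cE_kU_{t-1}+(1-\alpha c_k)\Delta_{t-1}.
\end{align*}
Comparing with~\eqref{eq:X} shows by induction that $\Delta_t\le\frac{\alpha}{1-\alpha}X_t$. Hence $P_T-V_T=X_T+\Delta_T\le X_T/(1-\alpha)$.

\minisection{The case $L=2$.}
We compute an optimal solver for $p^*$ by backward induction. By~\eqref{eq:lr}, a prediction vector $y$ has probability $Q(y)\big(\alpha\lambda(n_*)+\alpha\lambda(M-n_*)+1-\alpha\big)$. By (B), a most frequent string is a best answer. The joint probability of seeing $y$ and this answer being correct is $Q(y)\,\alpha\lambda(n_*)$. If $v$ is the optimal success rate after a skip, answering is therefore at least as good as skipping exactly when
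\[
\alpha(1-v)\lambda(n_*)\ge v\big(\alpha\lambda(M-n_*)+1-\alpha\big).
\]
The left side is nondecreasing in $n_*$ and the right side is nonincreasing. So some LEnSolver is optimal on $p^*$, and its success rate there is at least $R_T^*$. By Theorem~\ref{thm:s}, that rate is its minimum over $\cC$, so it equals $R_T^*$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:rate}}

The choice $k=M+1$ in the recursion shows that $U_t\ge U_{t-1}$. Thus $U_{T-1}\ge\alpha c_1\ge\alpha/L$. Let $j$ be a maximizer in the definition of $U_T$. By~\eqref{eq:X}, \eqref{eq:ck} and Lemma~\ref{lem:np}(b),
\[
P_T-R_T^*\ge X_T\ge\frac{\alpha(1-\alpha)^T}{L}\big(\nu[0,j-1]+\mu[j,M]\big)\ge\frac{\alpha(1-\alpha)^T}{L}\,\Omega .
\]
The middle inequality of the corollary follows from Theorem~\ref{thm:s}.

For the last inequality, (B) implies $\nu(0)\le\mu(0)$ and $\nu(M)\ge\mu(M)$. So the stated threshold $k$ exists, and $\Omega=\nu[0,k-1]+\mu[k,M]$. By~\eqref{eq:ck} and Lemma~\ref{lem:np}(b),
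\[
\alpha(1-c_k)+\omega_k\le\nu[0,k-1]+2\cE_k\le2L\Omega .
\]
Let $Y_t=P_t-V_t$. Then $Y_0=\alpha(1-c_1)\le\alpha(1-c_k)\le2L\Omega$. The identity $1-V_t=(1-\alpha c_k)(1-V_{t-1})+\omega_kV_{t-1}$ gives
\[
Y_t\le\alpha(1-c_k)+\omega_k+(1-\alpha)Y_{t-1}.
\]
Summing the geometric series yields $Y_T\le2L\Omega/\alpha$. \hfill$\blacksquare$

\subsection{Laws That Satisfy Condition (B)}\label{app:B}

Condition (B) is preserved under mixtures of $\nu$. Let $\eta=0$, so that $\mu=\Bin(M,1/L)$. A Bernoulli variable with mean at least $1/L$ is a mixture of the constant $1$ and a Bernoulli$(1/L)$ variable. The law of a sum of $M$ such independent variables is thus a mixture of the laws of $j+\Bin(M-j,1/L)$. The ratio of the $j$-th law to $\mu$ at $z$ is $L^j\binom zj/\binom Mj$, which is nondecreasing in $z$. With $L=N$, this covers Corollary~\ref{cor:old}.

For $\nu=\nu_\beta$ and any $\eta\ge0$,
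\[
\frac{\lambda(z+1)}{\lambda(z)}=\frac{L\beta+\eta z}{1+\eta z}\cdot\frac{L-1+\eta(M-z-1)}{L(1-\beta)+\eta(M-z-1)},
\]
and both factors are at least one when $\beta\ge1/L$. \hfill$\blacksquare$

\end{document}
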